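# ON THE PRICE OF ADAPTATION AT ALMOST ALL SAMPLE SIZES

Claude

*Autonomous unpublished manuscript*

In many problems an estimator which does not know the smoothness of the underlying function must lose a logarithmic factor. Efromovich and Low (1996) proved this for a quadratic functional and argued that the loss is confined to a small set of functions. We ask at how many sample sizes a fixed distribution must suffer the loss. The answers apply to any parameter of an iid sample with values in a bounded metric space.

For every nested family of classes whose risks decrease no faster than $1/n$, one estimator has a risk ratio whose logarithmic average over sample sizes is bounded by an absolute constant. For families with polynomial rates which need not be nested, we bound from both sides the measure of the sample sizes at which the risk exceeds $1+\varepsilon$ times the nonadaptive minimax risk. The bounds depend on the number of classes and on the minimax risks over pairs of classes. For nested families the largest possible logarithmic measure of these sample sizes up to $N$ is $\sqrt{\ln N}$, within a factor $\ln\ln N$. In particular, the quadratic functional can be estimated adaptively with the exact minimax constant, for every function, at almost all sample sizes.

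*Key words and phrases.* Adaptation, functional estimation, logarithmic density, minimax risk, oracle inequality.

**1. Introduction.** Consider estimating $F(f)=\int_0^1f^2=\sum_j\theta_j^2$ from the noisy Fourier coefficients

$$y_j=\theta_j+n^{-1/2}e_j,\qquad j=0,1,\dots,\tag{1.1}$$

where the $e_j$ are iid standard normal. Let $H(\alpha,Q)$ be the hyperrectangle given by $|\theta_0|\le Q$ and $|\theta_j|\le Q\lceil j/2\rceil^{-\alpha}$, $j\ge1$. In the irregular case $1/2<\alpha<3/4$ its minimax mean-squared error satisfies

$$R_n(\alpha,Q)\asymp n^{-2t},\qquad t=\frac{4\alpha-2}{4\alpha-1}<\frac12;\tag{1.2}$$

see Fan (1991). Efromovich and Low (1996) showed that ignorance of $\alpha$ costs a factor $(\ln n)^t$. Lepskii (1990) had found the same phenomenon for linear functionals, and Brown and Low (1996) traced it to a constrained risk inequality.

Efromovich and Low also asked how often the price is really paid. They described the functions at which their estimator loses the logarithm, and showed that certain priors with independent coefficients give this set little mass. The set, however, moves with $n$. Their result leaves open whether a single function must fall into it again and again.

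Later work determined the price at a given $n$ in much greater generality. See Laurent and Massart (2000), Cai and Low (2006) and Klemelä (2006) for quadratic functionals, Lepski and Spokoiny (1997) and Cai and Low (2005a) for linear ones, and Birgé (2001) for abstract nested families. Brown, Low and Zhao (1997) and Cai and Low (2005b) studied risks at a fixed function, and Barron and Hengartner (1998) used risks accumulated over sample sizes to limit superefficiency. We know of no published general result on the number of sample sizes at which adaptation has a cost.

We study this question in the following setting. The observations $X_1,X_2,\dots$ are iid with law $P$. The parameter $T=T(P)$ lies in a separable metric space with metric $d\le1$, and estimators may be randomized. Model (1.1) is included, since $y$ is the sufficient average of $n$ observations with unit noise. Sets of sample sizes are measured by

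$$\lambda(S)=\sum_{n\in S}\frac1n,$$

so that $\{1,\dots,N\}$ has measure about $\ln N$. No linearity, convexity or decomposition into bias and variance is assumed.

Section 2 gives lower bounds. Section 3 contains the two main theorems. The first removes the logarithm on average for nested families. The second removes it entirely, constant included, at almost all sample sizes, and does not require nesting. Section 4 treats the penalty for multiplicity and returns to the Bayes question of Efromovich and Low. Proofs are in Section 5.

The proofs borrow several known devices. These are the random signs of Ingster (1986), the majority vote over blocks of Nemirovsky and Yudin (1983), auxiliary estimators for pairs as in Goldenshluger and Lepski (2011), subsampling [Politis and Romano (1994)] and the cumulative sums of Page (1954). From sequential prediction we take multiplicative weights [Littlestone and Warmuth (1994)], their version for a moving target [Herbster and Warmuth (1998)] and the treatment of delayed feedback by Weinberger and Ordentlich (2002).

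**2. Lower bounds for the exceptional set.** Let $\mathcal P_1,\dots,\mathcal P_M$ be classes of distributions, and write $R_n(\mathcal P)$ for the minimax risk over $\mathcal P$ under the loss $d^2$. We compare estimators with benchmarks $V_n(i)\ge R_n(\mathcal P_i)$. The main case is $V_n(i)=R_n(\mathcal P_i)$. The benchmarks are assumed to decrease polynomially: for some $A\ge1$,

$$A^{-1}\le V_1(i)\le 1,\qquad (m/n)^A\le \frac{V_n(i)}{V_m(i)}\le A(m/n)^{1/A},\quad m\le n.\tag{2.1}$$

The smallest possible size of the exceptional set is

$$\mathcal E_N(\varepsilon)=\inf_{(\hat T_n)}\ \max_i\ \sup_{P\in\mathcal P_i}\lambda\big\{n\le N:\ E_Pd^2(\hat T_n,T)>(1+\varepsilon)V_n(i)\big\}.\tag{2.2}$$

The set in (2.2) may depend on $P$, but the bound on its measure is uniform.

One obstacle to adaptation is that the union of two classes may be harder than either of them. It is measured by the nonadaptive quantity

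$$\Pi=1\vee\max_{i,j}\ \max_{n\le N}\ \frac{R_n(\mathcal P_i\cup\mathcal P_j)}{V_n(i)\vee V_n(j)}.\tag{2.3}$$

For nested classes $\Pi=1$. If some estimator adapts at all $n\le N$ with a price $B\ge1$, then $\Pi\le B$.

THEOREM 2.1. *Under* (2.1), $\ln\Pi\le C(1+\mathcal E_N(1))$, *where $C$ depends only on $A$.*

Thus if $\Pi$ is a power of $N$, a positive fraction of the sample sizes is exceptional. The exceptional set can be fairly large even when $\Pi=1$.

THEOREM 2.2. *There are constants $A$ and $c>0$ with the following property. For every large $N$ there is a nested family of hyperrectangles in the unit ball whose minimax risks for estimating $F$ satisfy* (2.1), *and for which, with these risks as benchmarks,*

$$\mathcal E_N(1)\ge c\sqrt{\ln N}.\tag{2.4}$$

A square root arises for a similar reason in learning with one-sided feedback; see Helmbold, Littlestone and Long (2000).

One might suspect that the minimax rate is too generous a benchmark once a few sample sizes may be discarded. For hyperrectangles it is not.

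THEOREM 2.3. *Let $1/2<\alpha<3/4$ and $Q>0$. There is $c>0$ such that, for every sequence of estimators and every large $N$, some $f\in H(\alpha,Q)$ satisfies*

$$\lambda\big\{n\le N:\ E_f(\hat F_n-F(f))^2\ge cR_n(\alpha,Q)\big\}\ge c\ln N.$$

**3. Adaptive sequences of estimators.** We begin with averages. Let $\rho_n(P)$ be the risk we would like to attain at $P$. For it to be attainable at sample size $n$, the minimax risk over each level set $\{P:\rho_n(P)\le v\}$ must be at most $v$. This condition involves no adaptation, and the results quoted in Section 1 show that it is not sufficient at a given $n$. On average it is sufficient.

THEOREM 3.1. *Let the loss be $d^p$, $p>0$, and let $b\ge1$ be an integer. Suppose that for every $P$ in the model $\rho_1(P)=1$, $\rho_n(P)$ is nonincreasing and $n^b\rho_n(P)$ is nondecreasing. Assume one of the following.*

(i) *$b=1$, and for all $n$ and $v$ the minimax risk over $\{\rho_n\le v\}$, based on $n$ observations, is at most $v$.*

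(ii) *For all $n$ and $v$ there is an estimator $\delta_{n,v}$ with $E_P\exp\{d^p(\delta_{n,v},T)/v\}\le3$ on $\{\rho_n\le v\}$.*

*Then there is a single sequence $\hat T_n$ such that, for every $P$ and every $N\ge2$,*

$$\frac1{\ln N}\sum_{n\le N}\frac1n\,\frac{E_Pd^p(\hat T_n,T)}{\rho_n(P)}\le C,\tag{3.1}$$

*where $C$ depends only on $p$ and $b$.*

For example, take nested classes with benchmarks such that $V_1(i)=1$, $V_n(i)$ is nonincreasing and $nV_n(i)$ is nondecreasing. Put $\rho_n(P)=\min\{V_n(i):P\in\mathcal P_i\}$. Each nonempty level set is one of the classes, so (i) holds. The constant in (3.1) depends neither on the problem nor on the number of classes.

The theorem also gives oracle inequalities. Suppose that estimators indexed by $h=1,2,\dots$ have mean-squared errors at most $\beta_h(P)+\sigma_h/n$, where $\beta_h$ decreases and $1\le\sigma_h\uparrow\infty$. This is the usual situation in pointwise estimation. Then (i) holds for $\rho_n=1\wedge2\min_h(\beta_h+\sigma_h/n)$: use the largest $h$ with $\sigma_h/n\le v/2$. For the quadratic functional, (ii) gives the following comparison with the best window size.

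COROLLARY 3.1. *In model* (1.1) *put*

$$O_n(f)=\frac1n+\min_{J\ge0}\Big\{\Big(\sum_{j\ge J}\theta_j^2\Big)^2+\frac J{n^2}\Big\}.$$

*There are estimators $\hat F_n$ and an absolute constant $C$ such that, whenever $F(f)\le1$ and $N\ge2$,*

$$\sum_{n\le N}\frac1n\,\frac{E_f(\hat F_n-F(f))^2}{O_n(f)}\le C\ln N.\tag{3.2}$$

REMARK 3.1. The restriction $b=1$ cannot be dropped from (i). Observe $N(\mu,I_2)$ variables, let $T=\mu_1+N^{1/4}\mu_2\in[0,1]$, and take $p>2$. Put $\rho_n=1\wedge Cn^{-p/2}$ if $\mu_2=0$, and $\rho_n=1\wedge C(N^{1/2}/n)^{p/2}$ otherwise. The level sets have the required minimax risks. Let $\mu'=(0,(c\ln N/N)^{1/2})$ with $c$ small. If (3.1) holds at $\mu=0$, then $P_0\{\hat T_n>T(\mu')/2\}\le CN^{-p/4}$ for half of the $n\in(N/2,N]$. By the Cauchy–Schwarz inequality the probability of this event tends to zero under $\mu'$ as well. The sum in (3.1) at $\mu'$ is then at least of order $(\ln N)^{p/2}$.

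We now turn to exact constants and to families which need not be nested.

THEOREM 3.2. *Assume* (2.1), *let $M,N\ge16$ and $\varepsilon>0$, and put $\Lambda=\ln(\Pi\,\ln M\,\ln N)$. There is a constant $C$, depending only on $A$ and $\varepsilon$, such that*

$$\mathcal E_N(\varepsilon)\le C\sqrt{\Lambda\,\ln M\,\ln N}.\tag{3.3}$$

*More precisely, for every $\Gamma\ge C\Lambda$ there are estimators whose exceptional sets have measure at most*

$$C\sqrt{\Lambda\,\ln M\,\ln N}+C\Lambda\Gamma^{-1}\ln N,\tag{3.4}$$

*and whose risk on $\mathcal P_i$ is at most $e^{\Gamma}V_n(i)$ for every $i$ and every $n\le N$.*

Suppose that $\ln M=(\ln N)^{o(1)}$. This is the case when finitely many real parameters are discretized with mesh a negative power of $\ln N$. By Theorems 2.1 and 3.2, for fixed $A$ and $0<\varepsilon\le1$,

$$\mathcal E_N(\varepsilon)=O((\ln N)^{\gamma})\text{ for some }\gamma<1\iff\ln\Pi=O((\ln N)^{\gamma'})\text{ for some }\gamma'<1.\tag{3.5}$$

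In particular, whenever such a family admits adaptation at a logarithmic price, it admits adaptation with the exact constant at almost all sample sizes. The value of the constant need not be known. For nested families no restriction on $M$ is needed.

COROLLARY 3.2. *For any finite nested family whose minimax risks satisfy* (2.1), *with these risks as benchmarks,*

$$\mathcal E_N(\varepsilon)\le C(A,\varepsilon)\sqrt{\ln N}\,\ln\ln N,\qquad N\ge16.$$

By Theorem 2.2 this is sharp up to the factor $\ln\ln N$.

The dependence of the estimators on $N$, on $\varepsilon$ and on a finite list of classes can be removed by restarting. We carry this out for the problem of Efromovich and Low.

COROLLARY 3.3. *There is one sequence $\hat F_n$ such that, for all $1/2<\alpha<3/4$, $Q>0$ and $\varepsilon>0$, the ratio $\Psi_n(f)=E_f(\hat F_n-F(f))^2/R_n(\alpha,Q)$ satisfies*

$$\sup_{f\in H(\alpha,Q)}\lambda\{n\le N:\Psi_n(f)>1+\varepsilon\}=O\big(\sqrt{\ln N}\,(\ln\ln N)^2\big).\tag{3.6}$$

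*Moreover, $\sup_{f\in H(\alpha,Q)}\Psi_n(f)\le\exp(2\sqrt{\ln n})$ for all large $n$.*

**4. Discussion.**

4.1. *The penalty for multiplicity.* A second familiar logarithm comes from choosing among many classes of equal difficulty. If $\ln M$ is of order $\ln N$, Theorem 3.2 gives no information. The next result shows that the usual penalty $\ln M$ need be paid only once.

PROPOSITION 4.1. *Let $v_1=1$, with $v_n$ nonincreasing and $nv_n$ nondecreasing. Suppose that $R_n(\mathcal P_i\cup\mathcal P_j)\le v_n$ for all $n$ and all $i,j\le M$. Then there are estimators such that, for every $P\in\bigcup_i\mathcal P_i$ and every $N\ge2$,*

$$\sum_{n\le N}\frac1n\,\frac{E_Pd^2(\hat T_n,T)}{v_n}\le C(\ln N+\ln M),$$

*where $C$ is an absolute constant.*

4.2. *The Bayes point of view.* Corollary 4.1 of Efromovich and Low (1996) gives a Bayes risk of order $R_n(\alpha,Q)$ for priors which put little mass on their exceptional set of functions. After averaging over $n$, no condition on the prior is needed. Let $\mu$ be any prior on $H(\alpha,Q)\cap\{F\le1\}$. On this set $O_n(f)\le CR_n(\alpha,Q)$, so (3.2) gives

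$$\sum_{n\le N}\frac1n\,\frac{E_\mu(\hat F_n-F(f))^2}{R_n(\alpha,Q)}\le C(\alpha,Q)\ln N.$$

Similarly, let $\mathcal R_n=\{f:\Psi_n(f)>1+\varepsilon\}$ for the estimator of Corollary 3.3. Then $\sum_{n\le N}\mu(\mathcal R_n)/n$ obeys the bound in (3.6), uniformly over all priors on $H(\alpha,Q)$. Hence the set of functions where anything is lost is small under every prior, at almost all sample sizes.

4.3. *Limitations.* Nothing here improves the maximum risk at a prescribed $n$, where the known lower bounds apply. The procedures use the nonadaptive estimators as subroutines and are not meant to be practical. We have not closed the gap of $\ln\ln N$ between Theorem 2.2 and Corollary 3.2, and we do not claim that (3.6) is the best bound for the particular scale $H(\alpha,Q)$.

**5. Proofs.** Two lemmas replace the linear structure available in special problems.

LEMMA 5.1. *Let $0<\eta\le1/25$. From finitely many points $x_i$ with probability weights $p_i$ one can select a random point $X$ such that, for every $T$ and every index set $G$ with $p(G)\ge1-\eta$,*

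$$E\,d^2(X,T)\le(1+45\sqrt\eta)\sum_{i\in G}p_i\,d^2(x_i,T).$$

PROOF. Among closed balls centered at some $x_i$ and having mass at least $1-2\sqrt\eta$, take one of least radius. Draw $X$ from $p$ conditioned on this ball.

Let $S$ be the sum on the right and put $y^2=S/\sqrt\eta$. By Markov's inequality the points within distance $y$ of $T$ have mass at least $1-2\sqrt\eta>1/2$. Hence the chosen ball has radius at most $2y$ and contains one of these points. All its points are therefore within $5y$ of $T$. It follows that $E\,d^2(X,T)\le(S+25\eta y^2)/(1-2\sqrt\eta)$, which gives the assertion. □

LEMMA 5.2. *Let $m$ be a power of two and $v\ge1/m$. Suppose that for $u=1,2,4,\dots,m$ the minimax risk over a class $\mathcal Q$, for the loss $d^p$ and $m/u$ observations, is at most $uv$. Then from $m$ observations one can construct an upper semicontinuous function $g\ge0$, taking finitely many values, such that*

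$$d^p(x,x')\le C_p\,v\,[g(x)+g(x')]\ \text{ for all }x,x',\qquad E_Pe^{g(T)}\le3\ \text{ for }P\in\mathcal Q.\tag{5.1}$$

PROOF. For each $u$, split the sample into $u$ equal blocks and compute on each block an estimate with risk at most $2uv$. Call $x$ *$u$-admissible* if more than half of these estimates $\delta$ satisfy $d^p(x,\delta)<512uv$. The admissible points form an open set. For $P\in\mathcal Q$, the point $T$ fails to be $u$-admissible with probability at most $2^u256^{-u/2}=8^{-u}$.

Let $g(x)$ be the largest $u$ for which $x$ is not $u$-admissible, and let $g(x)=1/2$ if there is none. Then $E_Pe^{g(T)}\le e^{1/2}+\sum_u(e/8)^u<3$.

Put $u=2(g(x)\vee g(x'))$. If $u\le m$, both points are $u$-admissible. Some block estimate is then close to both, so $d^p(x,x')\le2^p\,512uv$. If $u=2m$, then $d^p(x,x')\le1\le uv$. □

PROOF OF THEOREM 2.1. Put $W=\mathcal E_N(1)+1$ and choose estimators whose exceptional sets have measure at most $W$. Let $D=e^{25(W+1)}$.

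If $D\le n\le N$, apply Lemma 5.1 with $\eta=1/25$ to the points $\hat T_m$, $n/D<m\le n$, with weights proportional to $1/m$. For $P\in\mathcal P_i$ the exceptional $m$ have total weight at most $\eta$. By (2.1), the resulting estimator has risk at most $CD^AV_n(i)$ on every $\mathcal P_i$.

If $n<D$, any estimator has risk at most $1\le AD^AV_n(i)$. Hence $\Pi\le CD^A$. □

The next two proofs use the same perturbations. Block $\ell$ consists of the indices $2^\ell\le j<2^{\ell+1}$. Let $\zeta_\ell$ have coefficients $\pm a_\ell$ on this block, with independent symmetric signs and $a_\ell=Q2^{-\ell\alpha}$, and zero coefficients elsewhere. Put

$$F_\ell=2^\ell a_\ell^2,\qquad s_\ell(n)=2^{\ell-1}n^2a_\ell^4.$$

Then

$$F_\ell^2=2s_\ell(n)\,2^\ell n^{-2}\asymp s_\ell(n)^t\,n^{-2t}.\tag{5.2}$$

If $f$ has no coefficients in block $\ell$, the likelihood ratio of the mixture $f+\zeta_\ell$ against $f$ has second moment

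$$\cosh(na_\ell^2)^{2^\ell}\le e^{s_\ell(n)}.\tag{5.3}$$

We also use the projection estimator $\hat F(n,J)=\sum_{j<J}(y_j^2-1/n)$, whose risk is at most

$$\Big(\sum_{j\ge J}\theta_j^2\Big)^2+\frac{2J}{n^2}+\frac{4F(f)}n.\tag{5.4}$$

Finally, $n^2R_n$ is nondecreasing for every hyperrectangle. Indeed, for $m\le n$, multiplying an observation of $f$ at sample size $m$ by $\sqrt{m/n}$ gives an observation of $\sqrt{m/n}\,f$ at sample size $n$.

PROOF OF THEOREM 2.2. Fix $\alpha\in(1/2,3/4)$, and fix $Q$ so that $H(\alpha,Q)$ lies in the unit ball. We choose constants $s_0\ge1$, $q\in(0,1)$ and an integer $S$, in this order.

Obtain $\mathcal P_i$ from $H(\alpha,Q)$ by multiplying the sides with $j\ge2^i$ by $q$. These classes are nested and lie between $H(\alpha,qQ)$ and $H(\alpha,Q)$. Hence (2.1) holds with $A$ independent of $i$.

Let $I_\ell=\{n:s_0\le s_\ell(n)\le9s_0\}$. For large $\ell$ we have $\lambda(I_\ell)\ge1$. By (1.2) and (5.2), we can choose $s_0$ so that

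$$F_\ell^2/8>2R_n(\alpha,Q),\qquad n\in I_\ell.\tag{5.5}$$

If $\ell$ is large and $2^i\le q2^\ell$, then (5.4) with $J=\lceil q2^\ell\rceil$ gives

$$R_n(\mathcal P_i)\le CqF_\ell^2,\qquad n\in I_\ell,\tag{5.6}$$

with $C$ independent of $q$.

Take $S$ so large that $2^{1-S}\le q$, that the statements above apply to $\ell\ge S$, and that $I_S,I_{2S},\dots$ are disjoint. Put $\nu=\lfloor c_1\sqrt{\ln N}\rfloor$, with $c_1$ so small that the first $\nu^2$ of these sets lie below $N$. Let $M=S\nu^2+1$. Suppose that some sequence $\hat F_n$ has all its exceptional sets of measure less than $\nu/8$.

We construct random functions $f_0=0,f_1,\dots,f_\nu$. At stage $r$, the function $f_{r-1}$ has no coefficients with $j\ge2^i$, where $i=S(r-1)\nu+1$, and so belongs to $\mathcal P_i$. Consider the $\nu$ values $\ell=S((r-1)\nu+u)$, $1\le u\le\nu$. For one of them, the set $G_r$ of $n\in I_\ell$ which are not exceptional for $f_{r-1}\in\mathcal P_i$ has measure at least $1/2$. For the first such $\ell$ put $f_r=f_{r-1}+\zeta_\ell$, using fresh signs.

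Condition on $f_{r-1}$ and let $n\in G_r$. By (5.6), the event

$$\Omega=\{\hat F_n>F(f_{r-1})+F_\ell/2\}$$

has probability at most $Cq$ under $f_{r-1}$. By (5.3) and the Cauchy–Schwarz inequality, its probability under the mixture over $f_r$ is at most $(Cqe^{9s_0})^{1/2}$. This is at most $1/8$ for small $q$.

Each later stage adds a block $\ell'\in\{\ell+S,\ell+2S,\dots\}$, for which $s_{\ell'}(n)\le9s_02^{\ell-\ell'}$. Conditionally on the preceding stages, this changes the law of the data by at most $(e^{s_{\ell'}(n)}-1)^{1/2}$ in total variation. For large $S$ these changes sum to at most $1/8$.

Thus the conditional mean of $P_{f_\nu}(\Omega)$ is at most $1/4$, and $P_{f_\nu}(\Omega)\le1/2$ with conditional probability at least $1/2$. Since $F(f_\nu)\ge F(f_{r-1})+F_\ell$, the risk at $f_\nu$ is then at least $F_\ell^2/8$. By (5.5), $n$ is then exceptional for $f_\nu\in\mathcal P_M$. Summing over $n\in G_r$ and over $r$, the exceptional set of $f_\nu$ has expected measure at least $\nu/4$. This is a contradiction. □

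PROOF OF THEOREM 2.3. Let $f=\sum_\ell\omega_\ell\zeta_\ell$, with independent fair variables $\omega_\ell\in\{0,1\}$. For large $n$ take the least $\ell$ with $s_\ell(n)\le1/2$, so that $F_\ell^2\asymp n^{-2t}$.

Given the other blocks, (5.3) shows that the laws of the data for $\omega_\ell=0$ and $\omega_\ell=1$ are within $1/2$ in total variation. Hence $|\hat F_n-F(f)|\ge F_\ell/2$ with joint probability at least $1/4$. With prior probability at least $1/8$, the risk at $f$ is therefore at least $F_\ell^2/32$. Sum over $n$ with weights $1/n$ and apply Fubini's theorem. □

PROOF OF THEOREM 3.1. Round $k=0,1,\dots$ uses the $2^k$ new observations $X_i$, $2^k\le i<2^{k+1}$. For each integer $j\ge0$, construct from them a function $g_{k,j}$ which satisfies (5.1) with $v=2^{j-bk}$ and $\mathcal Q=\{\rho_{2^k}\le v\}$. Under (i) use Lemma 5.2, noting that $\rho_{m/u}\le u\rho_m$. Under (ii) take $g_{k,j}(x)=d^p(x,\delta_{2^k,v})/v$. For $j<0$ put $g_{k,j}=g_{k,0}$.

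*The estimator.* We keep an integer level $a_k$ and weights $w_k(j)$ of total mass at most one. Start from $a_{-1}=0$ and $w_0(0)=1$. In round $k$ define

$$G_{k,a}(x)=\ln\Big[e^{g_{k,a}(x)}+\sum_jw_k(j)\,e^{g_{k,j\vee a}(x)}\Big].$$

Let $s_k$ be the least integer $s\ge1$ for which some point $x$ satisfies

$$G_{k,\,a_{k-1}-3+s}(x)<3s.\tag{5.7}$$

Such an $s$ exists, because $g_{k,a}\le1/2$ for large $a$. The solutions of (5.7) form an open set, so we may let $x_k$ be the first solution in a fixed dense sequence. Put

$$a_k=a_{k-1}-3+s_k,\qquad w_{k+1}(j)=\frac1{b+1}\sum_{i=j-b}^jw_k(i)\exp\{g_{k,i\vee a_k}(x_k)-3s_k\}.$$

By (5.7) the new weights have mass at most one. Set $\hat T_n=x_k$ for $2^{k+1}-1\le n<2^{k+2}-1$.

Fix $P$, and put

$$j_k=\lceil\log_2(2^{bk}\rho_{2^k}(P))\rceil,\qquad r_k=2^{j_k-bk},\qquad\Delta_k=(a_k-j_k)_+,\qquad\Delta_{-1}=0.$$

Then $j_0=0$ and $0\le j_{k+1}-j_k\le b$. Also $E\,e^{g_{k,j}(T)}\le3$ for $j\ge j_k$. Since $\rho_n(P)\ge4^{-b}r_k/2$ whenever $\hat T_n=x_k$, it suffices to prove

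$$\sum_{k\le K}E\,d^p(x_k,T)/r_k\le C(K+1).\tag{5.8}$$

*The level rarely exceeds $j_k$.* Write $P_k$ and $E_k$ for probability and expectation given the earlier rounds. Let $s^\circ=1\vee(j_k-a_{k-1}+3)$. For $s\ge s^\circ$, every function appearing in (5.7) has index at least $j_k$. Markov's inequality at $x=T$ gives

$$P_k(s_k>s)\le6e^{-3s},\qquad s\ge s^\circ.\tag{5.9}$$

Hence $E_k2^{(s_k-s^\circ)_+}\le1+3\sum_{u\ge1}(2e^{-3})^u<2$. Since $j_k$ is nondecreasing,

$$\Delta_k\le(\Delta_{k-1}-2)_++(s_k-s^\circ)_+.$$

Therefore $E2^{\Delta_k}\le2+\tfrac12E2^{\Delta_{k-1}}$, and by induction

$$E2^{\Delta_k}\le4.\tag{5.10}$$

*Rounds with $\Delta_k>0$.* In such a round either $s_k=1$ or $s_k>s^\circ$. By (5.9), for every $s\ge1$,

$$P_k(s_k=s,\ \Delta_k>0)\le6e^{-3(s-1)}.$$

On this event $a=a_{k-1}-3+s$ exceeds $j_k$, and $g_{k,a}(x_k)<3s$. So (5.1) gives

$$d^p(x_k,T)\le C2^{\Delta_{k-1}+s}r_k\,[3s+g_{k,a}(T)].$$

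The Cauchy–Schwarz inequality and (5.10) now yield

$$E[d^p(x_k,T);\ \Delta_k>0]\le Cr_k\sum_{s\ge1}s\,2^se^{-3s/2}\le Cr_k.\tag{5.11}$$

*Rounds with $\Delta_k=0$.* Put $h_k=g_{k,j_k\vee a_k}(x_k)\ge0$. If $\Delta_k=0$, then (5.1) gives

$$d^p(x_k,T)\le Cr_k\,[h_k+g_{k,j_k}(T)].\tag{5.12}$$

In every round,

$$w_{k+1}(j_{k+1})\ge(b+1)^{-1}w_k(j_k)\,e^{h_k-3s_k}.$$

The weights never exceed one, so

$$\sum_{k\le K}h_k\le3\sum_{k\le K}s_k+(K+1)\ln(b+1).$$

The sum of the $s_k$ telescopes:

$$\sum_{k\le K}s_k=a_K+3(K+1)\le bK+\Delta_K+3(K+1).$$

Together with (5.10)–(5.12), this proves (5.8). □

PROOF OF COROLLARY 3.1. Apply Theorem 3.1(ii) with $p=b=2$ and $\rho_n=1\wedge C_0O_n$. For $v\ge1$ any estimator with values in $[0,1]$ will do. For $v<1$ use $\hat F(n,J)$ truncated to $[0,1]$, with $J=\lfloor n^2v/C_0\rfloor$.

If $\rho_n(f)\le v<1$, then $J\ge n$ and the squared bias of $\hat F(n,J)$ is at most $v/C_0$. Its stochastic error is

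$$\xi=2n^{-1/2}\sum_{j<J}\theta_je_j+n^{-1}\sum_{j<J}(e_j^2-1).$$

The usual normal and chi-squared tail bounds give, for $0<z\le1$,

$$P(|\xi|>z)\le4\exp\{-n^2z^2/(32J)\}\le4\exp\{-C_0z^2/(32v)\}.$$

The squared error after truncation is at most $2v/C_0+2(\xi^2\wedge1)$. Hence (ii) holds when $C_0$ is large. □

PROOF OF THEOREM 3.2. Fix $\eta\le1/25$, small in terms of $A$ and $\varepsilon$. Constants may depend on $A$ and $\eta$. Call an event *negligible* if its probability is at most $N^{-C_0}$, where $C_0$ can be made as large as we wish by increasing the other constants. Since $d\le1$ and $V_n(i)\ge A^{-1}N^{-A}$, negligible events contribute at most $\eta^4V_n(i)$ to any risk. In the analysis, $P\in\mathcal P_{i^*}$ is fixed.

*Step 1: a pilot estimator.* We claim that for some $B=e^{C\Lambda}$ and every $m\le N$ there is an estimator $U_m$, not depending on $i^*$, such that outside a negligible event

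$$d(U_m,T)\le B\,V_m(i^*)^{1/2}.\tag{5.13}$$

Let $u=\lceil C\ln(MN)\rceil$, so that $\ln u\le C\Lambda$. For $m<u$ the claim is trivial by (2.1). Otherwise take $u$ blocks of size $\lfloor m/u\rfloor$ and write $v_i=V_m(i)^{1/2}$.

For each unordered pair $\{i,j\}$, including $i=j$, compute on every block an estimate whose risk on $\mathcal P_i\cup\mathcal P_j$ is at most $2\Pi(2u)^A(v_i\vee v_j)^2$. Let $\delta_{ij}$ be the block estimate at the center of the smallest ball containing more than half of them. If more than half of the estimates are within $z$ of $T$, then $d(\delta_{ij},T)\le3z$. By the inequalities of Chebyshev and Hoeffding, outside a negligible event,

$$d(\delta_{i^*j},T)\le(B/3)(v_{i^*}\vee v_j)\quad\text{for all }j.$$

Call $i$ consistent if $d(\delta_{ii},\delta_{ij})\le(2B/3)(v_i\vee v_j)$ for all $j$. Put $U_m=\delta_{ii}$ for a consistent $i$ with least $v_i$, and define it arbitrarily if there is none. On the event above, $i^*$ is consistent, so $v_i\le v_{i^*}$. Comparing $\delta_{ii}$ with $\delta_{ii^*}$ gives (5.13).

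The pilot has risk at most $e^\Gamma V_m(i^*)$. If $\Lambda\ln M>c\ln N$, the bound (3.4) is trivial and the pilot proves the theorem. So we assume $\Lambda\ln M\le c\ln N$, with $c$ small.

*Step 2: candidates.* Put $n_k=(1+\eta)^k$. Round $k$ consists of the sample sizes $n\le N$ in $[n_k,n_{k+1})$. There are $K\asymp\ln N$ rounds. Let $w=\lceil C\Lambda\rceil$, with the constant chosen in Step 3. In the first $w$ rounds we use the pilot. We count the first $w$ and the last $w$ rounds as exceptional. Every round after the first $w$ has measure at most one.

In round $k\ge w$, use $m_k=\lceil(1-\eta)n_k\rceil$ observations for estimation. The remaining ones, at least $\eta n_k/2$ in number, are used for validation. Write

$$v_{ki}=V_{m_k}(i)^{1/2},\qquad r_k=v_{ki^*},\qquad U=U_{m_k}.$$

For an estimator $X$, let $X^{[z]}=X$ if $d(X,U)\le z$, and $X^{[z]}=U$ otherwise. When (5.13) holds, the triangle inequality gives

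$$d(X^{[z]},T)\le z+Br_k,\qquad\text{and}\qquad d(X^{[z]},T)\le d(X,T)\ \text{ if }z\ge2Br_k.\tag{5.14}$$

Let $Y_{ki}$ be based on $m_k$ observations and have root risk at most $(1+\eta)v_{ki}$ on $\mathcal P_i$. The candidates are $D_{ki}=Y_{ki}^{[2Bv_{ki}]}$. Let $e_{ki}$ be the root risk of $D_{ki}$ at $P$. By (5.14), $e_{ki^*}\le(1+2\eta)r_k$. Also, outside one negligible event, $d(D_{ki},T)\le3Br_k$ for all $i$ with $v_{ki}\le r_k$.

*Step 3: checking the candidates in hindsight.* Suppose that $n_{k+w}\le N$, and take the first $\lceil e^{C\Lambda}n_k\rceil$ observations of an auxiliary sample. Let $Z$ be the pilot computed from all of them. By (2.1) and (5.13), $d(Z,T)\le\eta^2r_k$ outside a negligible event.

Compute $D_{ki}$ on $\lceil CB^4\ln(MN)\rceil$ disjoint blocks of these observations, and let $\hat e_{ki}$ be the root mean square of the distances from these copies to $Z$. Replacing $Z$ by $T$ changes $\hat e_{ki}$ by at most $d(Z,T)$. Apply Hoeffding's inequality to the squared distances to $T$, truncated at $9B^2r_k^2$. Outside a negligible event, we obtain

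$$|\hat e_{ki}-e_{ki}|\le\eta r_k/4\quad\text{for all such }k\text{ and all }i\text{ with }v_{ki}\le r_k.\tag{5.15}$$

*Flag* $i$ in round $k$ if $\hat e_{ki}>(1+3\eta)v_{ki}$. On the event (5.15) the following hold.

(a) The index $i^*$ is never flagged.

(b) If $v_{ki}\le r_k$ and $e_{ki}>(1+4\eta)r_k$, then $i$ is flagged in round $k$.

(c) If $U_{m_k}$ has root risk greater than $\eta r_k$, then every $i$ with $v_{ki}\le\eta r_k/(8B)$ is flagged in round $k$.

For (c), note that $d(D_{ki},U)\le\eta r_k/4$, so that $\hat e_{ki}\ge\eta r_k/2$.

We use $L=\lceil C\ln N\rceil$ independent auxiliary samples. Choose the constant in $w$ so that $L\lceil e^{C\Lambda}n_{k-w}\rceil\le\eta n_k/2$. Then the validation observations of round $k$ suffice to produce, for all $L$ samples, the flags of all rounds up to $k-w$.

*Step 4: weights.* Consider one auxiliary sample. Put $\beta=(w\ln M/K)^{1/2}$, which is at most $1/2$ by the assumption at the end of Step 1. Treat each residue class of rounds modulo $w$ separately, starting from weights $W_i=1$. Let $W=\sum_iW_i$.

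In round $k$, order the indices by increasing $v_{ki}$ and take the initial portion of total weight $\beta W$, splitting one weight if necessary. This gives numbers $0\le u_i\le W_i$ with sum $\beta W$. Put $p_k(i)=u_i/(\beta W)$. Then replace $W_i$ by $W_i-u_i$ if $i$ is flagged in round $k$, and by $W_i+\beta u_i$ otherwise. The distribution $p_k$ depends only on flags of rounds up to $k-w$.

Let $\phi_k$ be the $p_k$-mass of the indices flagged in round $k$, and let $\chi_k$ be the indicator of $u_{i^*}=W_{i^*}$. The update multiplies $W$ by at most $1+\beta^2-\beta\phi_k$. By (a), it multiplies $W_{i^*}$ by at least $(1+\beta)^{\chi_k}$. A residue class has at most $2K/w$ rounds, and $W_{i^*}\le W$. Summing over its rounds with $n_{k+w}\le N$ therefore gives

$$\ln(1+\beta)\sum\chi_k+\beta\sum\phi_k\le\ln M+2\beta^2K/w=3\ln M.\tag{5.16}$$

Define the nonrandom set $\mathcal B_k=\{i:e_{ki}>(1+4\eta)r_k\}$. If $\chi_k=0$, then $p_k$ is supported by indices with $v_{ki}\le r_k$, and (b) gives $p_k(\mathcal B_k)\le\phi_k$. So in all cases $p_k(\mathcal B_k)\le\chi_k+\phi_k$. Adding (5.16) over the residue classes, and allowing for the failure of (5.15), we get

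$$\sum_kE\,p_k(\mathcal B_k)\le6\sqrt{Kw\ln M}+1.$$

Count as exceptional the rounds with $E\,p_k(\mathcal B_k)>\eta/2$. Together with the first and last $w$ rounds, they have measure at most $C\sqrt{\Lambda\ln M\ln N}$.

Let $\bar p_k$ be the average of the $L$ independent versions of $p_k$. Let $X_k^*$ be selected by Lemma 5.1 from the candidates $D_{ki}$, computed on the estimation observations, with weights $\bar p_k$. In a round which is not exceptional, Hoeffding's inequality gives $\bar p_k(\mathcal B_k)\le\eta$ outside a negligible event. The weights are independent of the candidates. Hence, with an absolute constant $C_1$,

$$E\,d^2(X_k^*,T)\le(1+C_1\sqrt\eta)\,r_k^2.\tag{5.17}$$

*Step 5: protection at every sample size.* Let $z_k=e^{\Gamma/4}\min_iv_{ki}$, where the minimum is over the indices not flagged by the first auxiliary sample in any round up to $k-w$. Put $z_k=0$ if there are none. The final estimator in round $k$ is

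$$\hat T_n=(X_k^*)^{[z_k]}.$$

By (a) and (5.14), its error is at most $(e^{\Gamma/4}+B)r_k$ outside a negligible event. By (2.1),

$$r_k^2\le\Big(\frac{1+\eta}{1-\eta}\Big)^AV_n(i^*).\tag{5.18}$$

So the risk is at most $e^\Gamma V_n(i^*)$ in every round.

It remains to check that this modification seldom spoils (5.17). Call round $k$ *active* if $U_{m_k}$ has root risk greater than $\eta r_k$. In a round which is not active, the modification adds at most $\eta^2r_k^2$ to the risk.

Suppose next that some round $l$ with $w\le k-l\le c_2\Gamma$ is active. By (c) and (2.1), outside a negligible event,

$$z_k\ge e^{\Gamma/4}\Big(\frac{m_l}{m_k}\Big)^{A/2}\frac{\eta\,r_k}{8B\sqrt A}\ge2Br_k,$$

provided that $c_2$ is small and $\Gamma\ge C\Lambda$. By (5.14), the modification then increases the error only on a negligible event.

Count all other active rounds as exceptional. Any $\lfloor c_2\Gamma\rfloor$ consecutive rounds contain at most $w$ of them, because they must lie within $w$ rounds of the first active round of that stretch. Their number is thus at most $Cw(1+K/\Gamma)$.

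In the remaining rounds, (5.17) and (5.18) bound the risk by $(1+\varepsilon)V_n(i^*)$ when $\eta$ is small. This proves (3.4). Taking $\Gamma$ large gives (3.3). □

PROOF OF COROLLARY 3.2. For small $\eta$, attach to $\mathcal P_i$ the integers $\lfloor\eta^{-1}\ln R_n(\mathcal P_i)\rfloor$, where $n$ runs through the values $\lceil(1+\eta)^k\rceil\le N$. There are at most $C\ln N$ such integers. Each is monotone along the family and, by (2.1), takes at most $C\ln N$ values. Hence at most $C(\ln N)^2$ different vectors occur.

Keep the largest class for each vector. By (2.1), its minimax risk is at most $e^\eta(1+\eta)^A$ times that of any class with the same vector, for all $n\le N$. Apply Theorem 3.2 to the classes kept. Here $\Pi=1$, and both $\Lambda$ and $\ln M$ are at most $C\ln\ln N$. □

PROOF OF COROLLARY 3.3. For an integer $r>8$, consider $\alpha\in[1/2+1/r,\,3/4-1/r]$ and $Q\in[1/r,r]$. On these classes $F$ is bounded and may be rescaled to $[0,1]$. Relation (1.2) holds uniformly over this range, by (5.4) and the proof of Theorem 2.3. Hence (2.1) holds with $A$ depending on $r$.

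Take a grid in $(\alpha,Q)$ of mesh $(\ln N)^{-2}$, so that $M\le C_r(\ln N)^4$. For $0<\kappa\le1$, an observation of $f$ can be converted into an observation of $\kappa f$, or of a truncation of $\kappa f$, by scaling and adding noise. The union of two grid classes lies in $H(\alpha\wedge\alpha',r)$, so this conversion gives $\Pi\le r^8$.

Given $(\alpha,Q)$, choose a neighboring grid point with $\alpha'\le\alpha$ and $Q'\ge Q$. Take $J=N^{C_r}$ so that $\sum_{j\ge J}\theta_j^2\le1/N$ on $H(\alpha',Q')$, and put $\kappa=(Q/Q')J^{\alpha'-\alpha}=1-o(1)$. For $f\in H(\alpha',Q')$, the truncation of $\kappa f$ at $J$ belongs to $H(\alpha,Q)$. Therefore, uniformly in $n\le N$,

$$R_n(\alpha',Q')^{1/2}\le\kappa^{-2}R_n(\alpha,Q)^{1/2}+1/N=(1+o(1))R_n(\alpha,Q)^{1/2}.$$

Apply Theorem 3.2 with $\varepsilon=1/r$ and $\Gamma=\sqrt{\ln N}$. For large $N$ it gives $\Psi_n\le1+2/r$ outside a set of measure $C_r\sqrt{\ln N}\ln\ln N$, and $\Psi_n\le2e^{\Gamma}$ for all $n\le N$.

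Finally let $N_h=2^{2^h}$. For $N_{h-1}<n\le N_h$ use the estimator built for $N_h$ and $r=r(h)$. Let $r(h)$ tend to infinity so slowly that the preceding bounds apply and $C_{r(h)}\le\ln\ln N_h$ for large $h$. Summing over $h$ gives (3.6). The bound for every large $n$ follows from $N_h\le n^2$. □

PROOF OF PROPOSITION 4.1. Use the rounds of the proof of Theorem 3.1. In round $k$, Lemma 5.2 provides functions $g_{ij}=g_{ji}$ for the classes $\mathcal P_i\cup\mathcal P_j$, with $v=v_{2^k}$. Start from weights $w_i=1/M$. Given the current weights, put

$$G_i(x)=\ln\sum_jw_je^{g_{ij}(x)}.$$

Let $x_i$ minimize $G_i$, and set $\gamma_i=G_i(x_i)$. Draw $I$ from $p_i\propto w_ie^{-\gamma_i}$ and report $x_I$. The new weights are

$$w_j'=\big[p_j\,w_j\,e^{g_{Ij}(x_I)-\gamma_I}\big]^{1/2}.$$

By the Cauchy–Schwarz inequality their mass is at most one.

Let $P\in\mathcal P_{i^*}$ and put $\mathcal K=\sum_ip_i\ln(p_i/w_i)$. Write $E_I$ for the average over $I$. Since $\ln(p_{i^*}/w_{i^*})=\mathcal K+E_I\gamma_I-\gamma_{i^*}$, we have

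$$2E_I\ln(w'_{i^*}/w_{i^*})=\mathcal K+E_Ig_{Ii^*}(x_I)-\gamma_{i^*}.$$

Jensen's inequality gives $E_Ig_{Ii^*}(T)\le\mathcal K+G_{i^*}(T)$. Also $\gamma_{i^*}\le G_{i^*}(T)$. Hence

$$E_I[g_{Ii^*}(x_I)+g_{Ii^*}(T)]\le2E_I\ln(w'_{i^*}/w_{i^*})+2G_{i^*}(T).$$

By (5.1), the left side is at least $cE_Id^2(x_I,T)/v_{2^k}$, and $E\,G_{i^*}(T)\le\ln3$. Take expectations and sum over the rounds. The logarithms telescope to at most $\ln M$, which proves the proposition. □
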